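\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{\mu^\dagger}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How many positive sources can weighted sparsity regularization always recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the projection weights of Elvetun and Nielsen, $\ell^1$-minimization recovers one point source in an elliptic PDE from boundary data, wherever it is located. We ask how many positive point sources can be recovered in this unconditional sense, without assumptions on separation, depth or strength. In the continuous setting, the best possible number is the space dimension $\nu$. No weight recovers all configurations of $\nu+1$ sources, and in every bounded domain an explicit weight recovers all configurations of $\nu$. Combined with a nonnegativity constraint, the projection weights attain this optimum in every half-space and, for the Laplacian, in the disc. In an annulus with a small hole they fail for two sources. The main tool is an inequality between Laplace transforms of sources with the same data, which we derive from the Borsuk--Ulam theorem.
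\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 35R30, 31B20, 47A52.

\noindent{\bf Keywords:} Sparsity regularization, inverse source problems, Bergman kernel, super-resolution.

\section{Introduction}
Suppose that we observe $u|_{\partial\Omega}$, where
\begin{equation}\label{eq:pde}
-\Delta u+\epsilon u=\mu\ \text{ in }\Omega\subset\R^\nu,\qquad \partial_{\mathbf n}u=0\ \text{ on }\partial\Omega,
\end{equation}
and that we estimate the source by solving
\begin{equation}\label{eq:bp}
\min_\mu\int_\Omega w\,d|\mu|\quad\text{subject to $\mu$ reproducing the observation.}
\end{equation}
Elvetun and Nielsen \cite{EN} studied the discrete version of \eqref{eq:bp} with $w_i=\|\mathsf P\mathbf e_i\|_2$, where $\mathsf P$ projects onto the orthogonal complement of the null space of the forward matrix. They proved that every single source is recovered, and they asked what happens for two. Their examples point in both directions. On an interval, two positive sources merge. In a square, two are recovered almost perfectly, whereas some larger configurations merge into clusters.

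Later results on several sources for these weights are conditional. They assume a dual certificate, with the constraint $\mu\ge0$ in \cite{ENbox} and without it in \cite{ENpot}, or projections $\mathsf P\mathbf e_j$ with disjoint supports \cite[Theorem 4.2]{ENpot}. Theorem 4.8 in \cite{ENS} treats sources of one sign whose images satisfy certain correlation inequalities. Weighted formulations for measures appear in \cite{PTTW,BEN}. As far as we know, none of these results guarantees the recovery of every pair of positive sources for \eqref{eq:pde}, and none limits what other weights could achieve.

In one-dimensional super-resolution, positivity removes the need for separation \cite{dCG,SRR}. Those arguments rest on Chebyshev systems, which are not available in higher dimensions; see \cite{PP} for an analysis of clustering spikes in that case. For $\nu\ge2$, finitely many point sources are determined by the boundary data \cite{EH}. The issue here is whether the convex problem \eqref{eq:bp} finds them.

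Let $N(w)$ be the largest $s$ such that \eqref{eq:bp} recovers \emph{all} sums of at most $s$ positive point sources. Let $N_+(w)\ge N(w)$ be the corresponding number when $\mu\ge0$ is imposed, and let $w_P$ be the continuous counterpart of the projection weights. We prove the following.
\begin{itemize}
\item For every domain, every $\epsilon\ge0$ and every weight, $N_+(w)\le\nu$ (Theorem \ref{thm:upper}). In every bounded domain, an explicit weight has $N(w)=\nu$ (Theorem \ref{thm:optimal}).
\item In a half-space, $N_+(w_P)=\nu$ and $N(w_P)\ge\nu-1$ for all $\nu\ge2$ and $\epsilon\ge0$ (Theorem \ref{thm:half}). In three dimensions, any two positive sources are thus recovered without a sign constraint, and any three with it.
\item For $\epsilon=0$, we have $N_+(w_P)=2$ in the disc and $N_+(w_P)\ge2$ in balls of higher dimension (Theorem \ref{thm:ball}). In an annulus with a small hole, $N_+(w_P)\le1$ (Theorem \ref{thm:annulus}).
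\end{itemize}
We also show that a small cluster can survive the minimization only if it is nearly flat (Theorem \ref{thm:flat}).

Selecting a concentrated mass distribution among those with a given exterior potential is an old theme, see the work on mother bodies \cite{Gus} and on their selection by linear functionals \cite{Kou}. The sweeping and second moment arguments below belong to that tradition. Hermite minorants are a standard device in moment problems \cite{KS}.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:motivation} explains why the dimension appears. The general results are proved in Section \ref{sec:analysis} and applied to $w_P$ in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega$ be a bounded Lipschitz domain or, for $\nu\ge2$, a half-space. Put $\epsilon=\kappa^2$ with $\kappa\ge0$, and $L=\Delta-\epsilon$. A \emph{source} is a finite signed Borel measure on $\Omega$ with bounded support. By Green's formula, the Cauchy data of $u$ encode the integrals of the source against solutions of $Lh=0$. We therefore say that $\mu$ and $\mu'$ have the same data, and write $\mu\sim\mu'$, if
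\[
\int h\,d\mu=\int h\,d\mu'\quad\text{for all }h\in C(\overline\Omega)\text{ with }Lh=0\text{ in }\Omega.
\]
This includes $\epsilon=0$, where one may ground the boundary and record the flux. The precise class of test functions is immaterial. Our recovery proofs use only \emph{entire} solutions, i.e., solutions in all of $\R^\nu$, and our counterexamples match the integrals of all solutions in $\Omega$.

A \emph{weight} is a continuous function $w:\Omega\to(0,\infty)$. With $J(\mu)=\int w\,d|\mu|$ and a true source $\md\ge0$, we consider two problems.
\begin{itemize}
\item \textbf{Problem I:} minimize $J(\mu)$ subject to $\mu\sim\md$.
\item \textbf{Problem I$_+$:} minimize $J(\mu)$ subject to $\mu\sim\md$ and $\mu\ge0$.
\end{itemize}
A problem \emph{recovers} $\md$ if $\md$ is its unique solution. This defines $N(w)$ and $N_+(w)$, respectively.

The orthogonal complement of the null space of the forward operator is $\mathcal H=\{h\in L^2(\Omega):Lh=0\}$. Let $P$ be the orthogonal projection onto $\mathcal H$. For an orthonormal basis $\{h_k\}$ of $\mathcal H$, the \emph{projection weight} is
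\[
w_P(x)=\Big(\sum_k h_k(x)^2\Big)^{1/2},
\]
the square root of the Bergman kernel on the diagonal. If $\phi$ is the $L^2$-normalized indicator of a cell $\omega$ shrinking to $x$, then $|\omega|^{-1/2}\|P\phi\|_{L^2}\to w_P(x)$. Thus $J$ with $w=w_P$ is the continuous form of the regularizer in \cite{EN}.

\section{Motivation}\label{sec:motivation}
Take $\epsilon=0$ and a small cluster of unit mass, with center $\bar x$ and covariance matrix $\Sigma$. It integrates a smooth function $f$ to approximately
\[
f(\bar x)+\tfrac12\operatorname{tr}\big(\Sigma D^2f(\bar x)\big).
\]
To this order, replacing $\Sigma$ by $\Sigma-tI$ leaves the data unchanged, because harmonic functions have traceless Hessians. The cost decreases by $t\Delta w(\bar x)/2$. When $\Delta w>0$, the minimization therefore contracts the cluster until $\Sigma$ is singular, that is, until the cluster lies in a hyperplane.

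Any $\nu$ points already lie in a hyperplane, whereas $\nu+1$ points need not. This suggests that two close sources should merge on an interval but not in the plane. The argument is only heuristic. In particular, it ignores competitors that place mass far from the cluster, and these are decisive in the annulus.

\section{Analysis}\label{sec:analysis}
\subsection{The obstruction}
Let $G$ be a bounded smooth domain with $\overline G\subset\Omega$, and let $p(x,\zeta)$ be the Poisson kernel of $L$ in $G$. It is positive, it satisfies $Lp(\cdot,\zeta)=0$, and its $x$-derivatives are continuous on $G\times\partial G$. Let $h_w$ solve $Lh_w=0$ in $G$ with boundary values $w$.

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $\mu,\mu'\ge0$ have compact support in $G$, and assume that
\[
\sigma(\zeta):=\int p(\cdot,\zeta)\,d(\mu-\mu')\ge0\quad\text{for all }\zeta\in\partial G.
\]
Regard $\sigma$ as a measure on $\partial G$. Then $\mu'+\sigma\sim\mu$ and $J(\sigma)=\int h_w\,d(\mu-\mu')$.
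\end{lemma}
\begin{proof}
Integrate the Poisson representations of a solution $h$, and of $h_w$, against $\mu-\mu'$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every weight satisfies $N(w)\le N_+(w)\le\nu$.
\end{theorem}
\begin{proof}
Assume that $N_+(w)\ge\nu+1$. Let $G$ be a ball and $U$ a smaller concentric ball. Choose a regular simplex with vertices $v_0,\dots,v_\nu$ such that $\sum v_j=0$ and $\frac1{\nu+1}\sum v_jv_j^T=I$. Put $\mu_{x,t}=\frac1{\nu+1}\sum\delta_{x+tv_j}$. By Taylor's formula,
\[
\int p(\cdot,\zeta)\,d\mu_{x,t}=\big(1+\tfrac12\epsilon t^2\big)p(x,\zeta)+O(t^3)
\]
uniformly for $x\in U$ and $\zeta\in\partial G$. Since $p$ is bounded below on $U\times\partial G$, Lemma \ref{lem:sweep} applies to $\mu=\mu_{x,t}$ and $\mu'=(1+\frac12\epsilon t^2-Ct^3)\delta_x$ for a large constant $C$ and small $t>0$. It gives $\sigma=O(t^3)$. The optimality of $\mu_{x,t}$ now yields
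\[
\frac1{\nu+1}\sum_j w(x+tv_j)\le\big(1+\tfrac12\epsilon t^2\big)w(x)+O(t^3).
\]
Multiply by $0\le\phi\in C_c^\infty(U)$, integrate, and move the translations onto $\phi$. Dividing by $t^2$ and letting $t\to0$, we get $\int w\,L\phi\le0$. Hence $Lw\le0$ in $U$.

Now replace $G$ by a ball whose closure lies in $U$, and let $x$ be its center. The comparison principle gives $h_w(x)\le w(x)$. Lemma \ref{lem:sweep} with $\mu=\delta_x$ and $\mu'=0$ produces $\sigma\sim\delta_x$ on $\partial G$ with $J(\sigma)\le J(\delta_x)$. So $\delta_x$ is not recovered, a contradiction.
\end{proof}

For smooth weights we can say which configurations fail.

\begin{theorem}[Clusters are flattened]\label{thm:flat}
Let $w$ be $C^3$ near $x_*$ with $Lw(x_*)>0$. There are a neighborhood $U$ of $x_*$ and a constant $C$ with the following property. If $\mu$ is a solution of Problem I or I$_+$ with finite cost, then any $\nu+1$ points of $U\cap\supp\mu^+$ with diameter $\delta$ lie within distance $C\delta^2$ of a hyperplane.
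\end{theorem}
\begin{proof}
Let $G$ be a small ball centered at $x_*$, and $U$ the concentric ball of half the radius. Let $\mu_0$ be a probability measure with compact support in $U$ such that $c\mu_0\le\mu^+$ for some $c>0$. Then $\mu_0$ solves Problem I$_+$ for its own data, since otherwise we could replace the part $c\mu_0$ of $\mu$ by a cheaper one. Let $\bar x$ be its mean, $\Sigma$ its covariance, $\lambda$ the smallest eigenvalue of $\Sigma$ and $\delta_0$ the diameter of its support. We claim that $\sqrt\lambda\le C\delta_0^2$.

Assume that $\lambda>0$, and put $\theta=\delta_0^2/\sqrt\lambda\ge\delta_0$. The field $X(x)=-\Sigma^{-1}(x-\bar x)$ has $\mu_0$-mean zero, and $\int|X|^2d\mu_0\le\nu/\lambda$. Expanding $\nabla f$ around $\bar x$, we find that
\[
\int X\cdot\nabla f\,d\mu_0=-\Delta f(\bar x)+O\big(\theta\|f\|_{C^3(U)}\big).
\]
For the measures $\mu_t=(1+(\epsilon-\beta)t)\,(\mathrm{id}+tX)_\#\mu_0$, it follows that
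\begin{equation}\label{eq:var}
\frac{d}{dt}\Big|_{t=0}\int f\,d\mu_t=-Lf(\bar x)-\beta\int f\,d\mu_0+O\big(\theta\|f\|_{C^3(U)}\big).
\end{equation}
Choose $\beta=C_1\theta$, with $C_1$ so large that \eqref{eq:var} is at most $-\theta$ for all $f=p(\cdot,\zeta)$. For small $t>0$, Lemma \ref{lem:sweep} then gives $\sigma_t\ge0$ with $\mu_t+\sigma_t\sim\mu_0$, and
\[
0\le J(\mu_t+\sigma_t)-J(\mu_0)=\int(w-h_w)\,d(\mu_t-\mu_0)=t\big(-Lw(\bar x)+O(\theta)\big)+o(t).
\]
Hence $\theta$ is bounded below, which proves the claim.

Given the $\nu+1$ points, let $\mu_0$ be the average of the normalized restrictions of $\mu^+$ to small balls around them, and let the radii tend to zero. The claim passes to the uniform measure on the points. They lie within $\sqrt{(\nu+1)\lambda}$ of the hyperplane through their mean that is normal to an eigenvector for $\lambda$.
\end{proof}

In a bounded domain, Theorem \ref{thm:flat} applies to $w_P$ at every point. Indeed,
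\[
w_P\,Lw_P=\sum_k|\nabla h_k|^2-|\nabla w_P|^2\ge0
\]
by the Cauchy--Schwarz inequality. Equality at $x$ would force $\nabla h(x)=h(x)v$ for a fixed vector $v$ and all $h\in\mathcal H$, which is false for entire solutions. Thus a small equilateral triangle of positive sources in the plane is never recovered, whatever the strengths are.

\subsection{An optimal weight}
Let $Q(\tau)=(\cosh\kappa\tau-1)/\kappa^2$, with $Q(\tau)=\tau^2/2$ if $\kappa=0$. For a hyperplane $\Pi=\{n\cdot x=c\}$ with $|n|=1$, put $Q_\Pi(x)=Q(n\cdot x-c)$. Then $LQ_\Pi=1$, $Q_\Pi\ge0$, and $Q_\Pi$ vanishes exactly on $\Pi$.

\begin{lemma}\label{lem:plane}
Let $\md$ be carried by a hyperplane $\Pi$, and let $\mu\sim\md$.
\begin{enumerate}
\item[(a)] If $\mu$ is carried by $\Pi$, then $\mu=\md$.
\item[(b)] If $\mu\ge0$ and $Lq=1$ in $\R^\nu$, then $\int q\,d(\mu-\md)\ge0$, with equality only if $\mu=\md$.
\end{enumerate}
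\end{lemma}
\begin{proof}
For $\eta\perp n$, the function $\exp\big(i\eta\cdot x+\sqrt{\epsilon+|\eta|^2}\,(n\cdot x-c)\big)$ is an entire solution. In case (a), the two measures therefore have the same Fourier transform on $\Pi$. In case (b), $q-Q_\Pi$ is an entire solution, so the integral equals $\int Q_\Pi\,d\mu$. If it vanishes, then (a) applies.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\Omega$ be bounded, let $e$ be a unit vector, and put
\[
w(x)=Q(\operatorname{diam}\Omega)\cosh(\kappa\,e\cdot x)+Q(e\cdot x).
\]
Then Problem I recovers every nonnegative source carried by a hyperplane. In particular, $N(w)=N_+(w)=\nu$.
\end{theorem}
\begin{proof}
Let $\Pi$ carry $\md\neq0$. Since $Lw=1$, the function $h=w-Q_\Pi$ is an entire solution. Since $\Pi$ meets $\Omega$, we have $h\ge0$ in $\Omega$. For $\mu\sim\md$,
\[
J(\md)=\int h\,d\md=\int h\,d\mu\le\int h\,d|\mu|=J(\mu)-\int Q_\Pi\,d|\mu|.
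\]
Hence $\md$ is a solution, and every solution is carried by $\Pi$. Apply Lemma \ref{lem:plane}(a) and Theorem \ref{thm:upper}.
\end{proof}

\subsection{Exponential weights}
The projection weights blow up at the boundary and do not satisfy $Lw=1$. To reach them, we replace the hyperplane through the sources by a family of curved hypersurfaces.

\begin{theorem}[Laplace transform inequality]\label{thm:laplace}
Let $\nu\ge2$, let $\md\ge0$ consist of at most $\nu$ atoms, and let $0\le\mu\sim\md$. Then
\[
D(\xi):=\int e^{\xi\cdot x}\,d(\mu-\md),\qquad\xi\in\R^\nu,
\]
satisfies $D(\xi)\le0$ for $|\xi|\le\kappa$ and $D(\xi)\ge0$ for $|\xi|\ge\kappa$.
\end{theorem}
\begin{proof}
Choose distinct points $x_1,\dots,x_\nu$ that include the atoms. If $|\xi|=\kappa$, then $e^{\xi\cdot x}$ is an entire solution and $D(\xi)=0$.

\emph{The case $|\xi|<\kappa$.} Let the hyperplane $\{n\cdot x=c\}$ contain the points, and write $\tau=n\cdot x-c$. There are $t_1,t_2>0$ with $|\xi+t_1n|=|\xi-t_2n|=\kappa$. Then
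\[
h(x)=e^{\xi\cdot x}\,\frac{t_2e^{t_1\tau}+t_1e^{-t_2\tau}}{t_1+t_2}
\]
is an entire solution. By convexity $h\ge e^{\xi\cdot x}$, with equality at the atoms. Hence $D(\xi)\le0$.

\emph{The case $|\xi|>\kappa$.} Write $\xi=\lambda e$ with $\lambda=|\xi|$, and $y=e\cdot x$. Since $D$ is continuous, we may assume that $e\cdot x_1\ne e\cdot x_2$. Put
\[
a=\tfrac12\sqrt{\lambda^2+3\kappa^2},\qquad b=\tfrac12\sqrt{\lambda^2-\kappa^2},
\]
and note that $a<\lambda$ and $0\le2a-\lambda\le\kappa$. For a unit vector $\omega\perp e$, define
\[
f_\omega(x)=e^{\lambda y/2+ib\,\omega\cdot x},\qquad\chi(x)=e^{(a-\lambda/2)y}.
\]
Both $f_\omega^2$ and $f_\omega\chi$ are entire solutions, because $\lambda^2-4b^2=a^2-b^2=\kappa^2$.

The complex numbers $z_j(\omega)=f_\omega(x_j)/\chi(x_j)$ satisfy $z_j(-\omega)=\overline{z_j(\omega)}$. Therefore
\[
\omega\mapsto\Big(\im\big[(z_j-z_1)\overline{(z_2-z_1)}\big]\Big)_{j=3}^{\nu}
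\]
is a continuous odd map from $S^{\nu-2}$ to $\R^{\nu-2}$. By the Borsuk--Ulam theorem it has a zero $\omega$. (For $\nu=2$, any $\omega$ will do.) Moreover, $z_1\ne z_2$, since $|z_j|=e^{(\lambda-a)e\cdot x_j}$. So $z_1,\dots,z_\nu$ lie on a line $\{\re(e^{i\theta}z)=c\}$, and
\[
\psi=\re(e^{i\theta}f_\omega)-c\chi
\]
vanishes at all the atoms. In the identity
\begin{equation}\label{eq:square}
2\psi^2=|f_\omega|^2+2c^2\chi^2+\re\big(e^{2i\theta}f_\omega^2-4c\,e^{i\theta}f_\omega\chi\big),
\end{equation}
the last term is an entire solution. Integrating against $\mu-\md$, we obtain
\[
0\le2\int\psi^2\,d\mu=D(\xi)+2c^2D\big((2a-\lambda)e\big).
\]
The final term is nonpositive by the cases already treated. Hence $D(\xi)\ge0$.
\end{proof}

\begin{corollary}\label{cor:laplace}
Let $\nu\ge2$, and let the weight have the form $w(x)=\int e^{\xi\cdot x}\,d\rho(\xi)$ for a measure $\rho\ge0$ on $\{|\xi|\ge\kappa\}$. Assume that $\supp\rho$ contains a nondegenerate segment of a line $\R e$, $|e|=1$. Then $N_+(w)=\nu$ and $N(w)\ge\nu-1$.
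\end{corollary}
\begin{proof}
Let $\md$ and $\mu$ be as in Theorem \ref{thm:laplace}. Tonelli's theorem gives
\[
J(\mu)-J(\md)=\int D\,d\rho\ge0.
\]
If equality holds, then $D$ vanishes on $\supp\rho$, and by analyticity on $\R e$. The images of $\mu$ and $\md$ under $x\mapsto e\cdot x$ then coincide. Lemma \ref{lem:plane}(b), with $q(x)=Q(e\cdot x)$, shows that $\mu=\md$. Together with Theorem \ref{thm:upper}, this gives $N_+(w)=\nu$.

Next, let $\md\ge0$ have its atoms among $x_1,\dots,x_{\nu-1}$, and let $\mu\sim\md$ be signed. Given $\xi\in\supp\rho$, choose a unit vector $n$ orthogonal to $\xi$ and to all $x_j-x_1$. Then
\[
h(x)=e^{\xi\cdot x}\cos\big(\sqrt{|\xi|^2-\epsilon}\;n\cdot(x-x_1)\big)
\]
is an entire solution, and
\begin{equation}\label{eq:signed}
\int e^{\xi\cdot x}\,d\md=\int h\,d\mu\le\int|h|\,d|\mu|\le\int e^{\xi\cdot x}\,d|\mu|.
\end{equation}
Integration against $\rho$ gives $J(\md)\le J(\mu)$. In case of equality, the two ends of \eqref{eq:signed} agree on $\supp\rho$, so the cosine equals $\pm1$ on $\supp\mu$. One vector $n$ serves the whole segment. Using two points of the segment with incommensurable frequencies, we conclude that $\mu$ is carried by $\{n\cdot(x-x_1)=0\}$. Lemma \ref{lem:plane}(a) gives $\mu=\md$.
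\end{proof}

\section{Examples: the projection weights}\label{sec:examples}
\subsection{Example 1: The half-space}
\begin{theorem}\label{thm:half}
Let $\Omega$ be a half-space in $\R^\nu$, $\nu\ge2$, and let $\epsilon\ge0$. Then $N_+(w_P)=\nu$ and $N(w_P)\ge\nu-1$.
\end{theorem}
\begin{proof}
Let $y>0$ denote the depth. The tangential Fourier transform of $h\in\mathcal H$ has the form $A(\eta)e^{-\lambda y}$ with $\lambda=\sqrt{\epsilon+|\eta|^2}$, and $\|h\|^2$ is a constant times $\int|A|^2/\lambda\,d\eta$. Consequently, with positive constants $c$ and $c'$,
\[
w_P^2=c\int_{\R^{\nu-1}}\lambda e^{-2\lambda y}\,d\eta
=c'\int_\kappa^\infty\lambda^2(\lambda^2-\epsilon)^{(\nu-3)/2}e^{-2\lambda y}\,d\lambda.
\]
If $\epsilon=0$, then $w_P$ is a multiple of $y^{-\nu/2}$, and hence of $\int_0^\infty\lambda^{\nu/2-1}e^{-\lambda y}d\lambda$. If $\epsilon>0$, then $w_P^2$ is a multiple of $F(2\kappa y)$, where
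\begin{equation}\label{eq:F}
F(z)=\int_1^\infty t^2(t^2-1)^{(\nu-3)/2}e^{-zt}\,dt.
\end{equation}
Lemma \ref{lem:bessel} in the appendix shows that $w_P$ is then a multiple of
\[
\int_0^\infty e^{-\kappa(1+2t)y}\,d\vartheta(t),
\]
where $\vartheta\ge0$ and $\supp\vartheta$ contains a half-line. In both cases, Corollary \ref{cor:laplace} applies.
\end{proof}

\begin{remark}
The hypothesis of Corollary \ref{cor:laplace} is preserved under sums. In a convex polytope, such as the square used in \cite{EN}, the same conclusions therefore hold for the sum of the projection weights of the half-spaces that define its facets.
\end{remark}

\subsection{Example 2: The ball}
\begin{theorem}\label{thm:ball}
Let $\Omega$ be the unit ball in $\R^\nu$, $\nu\ge2$, and let $\epsilon=0$. Then $N_+(w_P)\ge2$. In particular, $N_+(w_P)=2$ in the disc.
\end{theorem}
\begin{proof}
Let $\md\ge0$ have its atoms among $x_1,x_2$, and let $0\le\mu\sim\md$.

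\emph{Step 1: Moments.} For orthonormal vectors $e,e'$ and $k\ge0$, put $f(x)=(e\cdot x+ie'\cdot x)^k$. Both $f$ and $f^2$ are harmonic, and $f(x_1),f(x_2)$ lie on a line. The identity \eqref{eq:square}, with $f$ in place of $f_\omega$ and $\chi=1$, gives $\int|f|^2d(\mu-\md)\ge0$. Averaging over rotations, we obtain
\begin{equation}\label{eq:moments}
\int|x|^{2k}\,d(\mu-\md)\ge0,\qquad k=0,1,2,\dots
\end{equation}
By Lemma \ref{lem:plane}(b), the inequality is strict for $k=1$ unless $\mu=\md$.

\emph{Step 2: The weight.} Put $s=|x|^2$ and $\gamma=2/\nu\le1$. The formula for the harmonic Bergman kernel \cite[Chapter 8]{ABR} shows that, up to a constant factor,
\[
w_P=g(s)(1-s)^{-\nu/2},\qquad g(s)=\sqrt{(1+s)^2-2\gamma s^2}.
\]
This function has a branch point in $(-1,0)$ and some negative Taylor coefficients, so \eqref{eq:moments} cannot be applied directly. We will instead use a minorant, for which we need that
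\begin{equation}\label{eq:signs}
(-1)^{k-1}g^{(k)}\ge0\quad\text{on }[0,1],\qquad k\ge1.
\end{equation}
The case $k=1$ is immediate, and $g''=-2\gamma g^{-3}$. With $u=1-s$, we have $g^2=g(1)^2(1-\alpha u)(1-\alpha'u)$, where
\[
\alpha,\alpha'=\frac{1\pm\sqrt{2\gamma}}{2\pm\sqrt{2\gamma}},\qquad\alpha+\alpha'=\frac{2-2\gamma}{2-\gamma}\ge0.
\]
Thus $|\alpha'|\le\alpha<1$, and
\[
g^{-3}=g(1)^{-3}\exp\Big(\frac32\sum_{j\ge1}\frac{\alpha^j+\alpha'^j}{j}\,u^j\Big)
\]
has nonnegative coefficients in $u$. This proves \eqref{eq:signs}.

\emph{Step 3: A minorant.} Put $s_j=|x_j|^2$, and let $q$ be the Hermite interpolant of $g$, of degree at most four, at the nodes $0,s_1,s_1,s_2,s_2$. In terms of divided differences,
\begin{equation}\label{eq:hermite}
g(s)-q(s)=g[0,s_1,s_1,s_2,s_2,s]\;s(s-s_1)^2(s-s_2)^2\ge0\quad\text{on }[0,1].
\end{equation}
Since the nodes are nonnegative, Newton's form of $q$ and \eqref{eq:signs} give
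\[
q(s)=1+q_1s-q_2s^2+q_3s^3-q_4s^4,\qquad q_1,\dots,q_4\ge0.
\]
By Rolle's theorem, $q''$ interpolates $g''$ at three nodes in $[0,1)$, counted with multiplicity. As $g^{(5)}\ge0$, the error formula gives $q''(0)\ge g''(0)$, that is, $q_2\le\gamma\le1$.

Since $g^{(6)}\le0$, the divided difference in \eqref{eq:hermite} is nonincreasing in each node. Hence $g(1)-q(1)\le g[0,0,0,0,0,1]$. This says that $q(1)$ is at least the value at $s=1$ of the Taylor polynomial
\[
1+s-\gamma s^2+\gamma s^3-\big(\gamma+\tfrac12\gamma^2\big)s^4
\]
of $g$, so $q(1)\ge2-\gamma-\gamma^2/2>0$.

All partial sums of the coefficients of $q$ are therefore nonnegative. They are the Taylor coefficients of $q(s)/(1-s)$, and consequently
\[
V(s):=\frac{q(s)}{1-s}\,(1-s)^{1-\nu/2}=\sum_{k\ge0}v_ks^k,\qquad v_k\ge0,\quad v_1\ge1.
\]
By \eqref{eq:hermite}, $V(|x|^2)\le w_P(x)$, with equality at $x_1$ and $x_2$. Now \eqref{eq:moments} yields
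\[
J(\mu)\ge\sum_kv_k\int|x|^{2k}d\mu\ge\sum_kv_k\int|x|^{2k}d\md=J(\md),
\]
with strict inequality unless $\mu=\md$.
\end{proof}

\subsection{Example 3: An annulus}
Some restriction on the domain is necessary in the last two theorems.

\begin{theorem}\label{thm:annulus}
Let $\Omega=\{x\in\R^2:\varrho<|x|<1\}$, $\epsilon=0$ and $w=w_P$. For all sufficiently small $\varrho$, there is a sum of two positive point sources that solves neither Problem I nor Problem I$_+$.
\end{theorem}
\begin{proof}
\emph{Step 1: The weight.} We use the complex coordinate $\zeta=\sqrt\varrho/x$, which preserves harmonic functions, and show that
\begin{equation}\label{eq:cone}
\pi\varrho\log(1/\varrho)\,w_P^2\to|\zeta|^2\quad\text{as }\varrho\to0,
\end{equation}
locally uniformly in $\zeta\ne0$. Put $r=|x|$ and split $\mathcal H$ into Fourier modes. The radial factors of mode $n\ge1$ are $r^{n}$ and $r^{-n}$. In $L^2((\varrho,1),r\,dr)$, we have $\langle r^n,r^{-n}\rangle\le\frac12$ and
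\[
\|r^n\|^2\ge\frac cn,\qquad\|r^{-1}\|^2=\log\frac1\varrho,\qquad\|r^{-n}\|^2\ge\frac{c\,\varrho^{2-2n}}n\quad(n\ge2).
\]
The two factors thus become orthogonal as $\varrho\to0$, uniformly in $n$, and mode $n$ contributes
\[
\frac{1+o(1)}\pi\Big(\frac{r^{2n}}{\|r^n\|^2}+\frac{r^{-2n}}{\|r^{-n}\|^2}\Big)
\]
to $w_P^2$. For $r$ comparable to $\sqrt\varrho$, the sum of all these terms, except the one with $r^{-2}$, is $O(1)$. The mode spanned by $1$ and $\log r$ contributes $O(\log^2\varrho)$. This proves \eqref{eq:cone}.

\emph{Step 2: A competitor.} In the $\zeta$-plane, let $\md=\frac12(\delta_{1+z_0}+\delta_{1-z_0})$ with $z_0=\frac12e^{i\pi/8}$. Then
\[
\int|\zeta|\,d\md>1,\qquad\int\log|\zeta|\,d\md=\tfrac12\log|1-z_0^2|<0.
\]
Let $h\ge0$ be harmonic in $|\zeta|<T$, where $T\ge4$. Its second derivatives on $|\zeta|\le2$ are $O(T^{-2}h(1))$, so
\begin{equation}\label{eq:harnack}
\int h\,d\md\ge(1-CT^{-2})h(1)
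\end{equation}
with an absolute constant $C$. This inequality also holds for $\log(T/|\zeta|)$. By B\^ocher's theorem \cite[Chapter 3]{ABR}, a positive harmonic function in $0<|\zeta|<T$ is a nonnegative combination of these two types, so it satisfies \eqref{eq:harnack} as well.

Put $t=2CT^{-2}$, and fix $T$ so large that $t<1$ and $1+tT<\int|\zeta|\,d\md$. By Harnack's compactness theorem, there is $\tau\in(0,\frac12)$ such that $\int h\,d\md\ge(1-t)h(1)$ for all positive harmonic functions in $G=\{\tau<|\zeta|<T\}$. Lemma \ref{lem:sweep} gives a measure $\sigma\ge0$ on $\partial G$, of mass $t$, such that $\mu=(1-t)\delta_1+\sigma\sim\md$. Then
\[
\int|\zeta|\,d\mu\le1+tT<\int|\zeta|\,d\md.
\]
In the $\zeta$-plane, neither measure depends on $\varrho$. By \eqref{eq:cone}, $J(\mu)<J(\md)$ for small $\varrho$.
\end{proof}

\section{Conclusions}
The largest number of positive sources that a weight can recover unconditionally is the dimension of the domain. The merging of two sources on an interval, observed in \cite{EN}, is the first case of an obstruction that no weight can remove. In higher dimensions, the projection weights reach the optimal number in half-spaces and in the disc when nonnegativity is imposed, but not in every domain.

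We have not determined the exact numbers for $w_P$ in all cases. For the three-dimensional ball, our results leave $N_+(w_P)\in\{2,3\}$, and for the half-space they leave $N(w_P)\in\{\nu-1,\nu\}$. The projection weight of the square, and that of the ball with $\epsilon>0$, are not covered. Our recovery theorems concern the continuous problem with exact data, and they give no estimates for noise or for weights computed by truncated SVD.

\appendix
\section{The square root of the half-space kernel}
The proof below follows the approach used for the infinite divisibility of Bessel function distributions, cf.\ \cite{Gro}. The formulas for $K_m$ and $I_m$ can be found in \cite{Wat}.

\begin{lemma}\label{lem:bessel}
Let $\nu\ge2$, and let $F$ be defined by \eqref{eq:F}. Then, for $z>0$,
\[
e^{z/2}\sqrt{F(z)}=\int_0^\infty e^{-zt}\,d\vartheta(t),
\]
where $\vartheta$ is a nonnegative measure whose support contains a half-line.
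\end{lemma}
\begin{proof}
Put $m=\nu/2-1$ and $\varphi(z)=z^{-m}K_m(z)$. Then $F$ is a positive multiple of $\varphi''$, and $\varphi''+(\nu-1)\varphi'/z=\varphi$. The function
\[
E(z)=z^\nu e^z\varphi''(z)
\]
is holomorphic in $\mathbb C\setminus(-\infty,0]$. It has a positive limit at $0$, and it is asymptotic to a multiple of $z^{(\nu+1)/2}$ at infinity, uniformly for $|\arg z|\le\pi$.

\emph{There are no zeros with $\re z>0$.} The function $v(r)=\varphi(zr)$ decays exponentially and solves $(r^{\nu-1}v')'=z^2r^{\nu-1}v$. If $\varphi''(z)=0$, then $(\nu-1)v'(1)=z^2v(1)$. Multiplying the equation by $\bar v$ and integrating by parts gives
\[
\int_1^\infty|v'|^2r^{\nu-1}dr+z^2\Big(\int_1^\infty|v|^2r^{\nu-1}dr+\frac{|v(1)|^2}{\nu-1}\Big)=0.
\]
This forces $z^2<0$, which is impossible.

\emph{Factorization.} If $\nu$ is odd, then \eqref{eq:F} shows that $E$ is a polynomial, and we put $\beta=0$. If $\nu$ is even, then for $x>0$,
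\[
E(-x+i0)=x^\nu e^{-x}\big(\varphi''(x)-i\pi(-1)^m\iota''(x)\big),\qquad\iota(x)=x^{-m}I_m(x).
\]
Here $\varphi''$ decreases from $\infty$ to $0$, and $\iota''$ is positive and increasing. So $E(-x+i0)\ne0$, and its argument $\pi\beta(x)$ is monotone with $\beta(0)=0$ and $|\beta(\infty)|=\frac12$. Also, $\beta'$ is bounded and decays exponentially.

The quotient of $E$ by $\exp\int_0^\infty\log(z+x)\,d\beta(x)$ has real boundary values on the cut, is bounded near $0$, and grows polynomially. By reflection and Liouville's theorem, it is a real polynomial. In both cases we obtain
\[
E(z)=c\prod_{j=1}^n(z-z_j)\,\exp\int_0^\infty\log(z+x)\,d\beta(x),
\]
where $\re z_j\le0$ and $n+\beta(\infty)=(\nu+1)/2$.

\emph{Positivity.} It follows that $-\frac d{dz}\log(e^zF(z))$ is the Laplace transform of the real function
\[
k(t)=\nu-\sum_{j=1}^ne^{z_jt}-\int_0^\infty e^{-xt}\,d\beta(x),
\]
and
\[
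k(t)\ge\nu-n-\max\{\beta(\infty),0\}\ge\nu-\frac{\nu+2}2\ge0.
\]
Thus $H=e^{z/2}\sqrt F$ satisfies $-H'=\frac12H\int_0^\infty e^{-zt}k(t)\,dt$. By induction on the order of the derivative, $H$ is completely monotone, and Bernstein's theorem provides $\vartheta$. The same equation gives $t\,d\vartheta=\frac12(k*\vartheta)\,dt$. Since $k$ is analytic on $(0,\infty)$ and not identically zero, it is positive outside a discrete set. Hence $\supp\vartheta$ contains a half-line.
\end{proof}

\end{document}
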